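# Compactness for Unions of Pattern Languages with Repeated Variables and the Limits of Inference by Minimal Generalizations

Claude

*Autonomous unpublished manuscript*

## Abstract

The shape of a pattern is the string of variables left when its constants are deleted. A class of nonerasing patterns is called hereditary if it is defined by a set of shapes closed under subsequences. Arimura, Shinohara and Otsuki infer unions of $k$ pattern languages from positive data by computing a $k$-minimal multiple generalization ($k$-mmg). Their method relies on a compactness condition: a pattern whose language lies in a union of $k$ pattern languages must be an instance of one of the $k$ patterns. We show that, over more than $k$ letters, this condition is also necessary for every choice of $k$-mmgs to succeed, and we determine how far it extends.

Fix $k\ge2$ and consider the length of a shortest pattern violating the condition over $s$ letters. For every hereditary class that contains a pattern with three distinct variables, and for the class of two-variable patterns, this length is $s^{1+o(1)}$, $\Theta(s^2)$, $2^{\Theta(s)}$, or infinite for all large $s$. An explicit list of shapes decides which case occurs. Among all hereditary classes, we also characterize those that satisfy the condition over some finite alphabet of at least two letters. They contain only regular and one-variable patterns.

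## 1 Introduction

A learner that receives only positive examples cannot be told that its hypothesis is too large. It is therefore natural for it to propose minimal languages containing the examples. For unions of pattern languages, Arimura, Shinohara and Otsuki [ASO94] replaced this semantic minimality by a syntactic one, the $k$-minimal multiple generalization ($k$-mmg for short), which can be found by a greedy search. The replacement is justified whenever

$$L(p)\subseteq L(q_1)\cup\dots\cup L(q_k)\ \Longrightarrow\ p\text{ is an instance of some }q_i. \tag{1}$$

They give (1) for regular patterns with at most $m$ variables over more than $2km$ letters, and announce it for one-variable patterns over more than $k$ letters.

Later studies of (1) concentrated on regular patterns. Sato, Mukouchi and Zheng [SMZ98] found the exact threshold of $2k-1$ letters for $k\ge3$, with no bound on $m$. Uemura and Sato [US02] treated erasing regular patterns. At the other extreme, containment of general pattern languages is undecidable [JSSY93], even over any fixed alphabet of at least two letters and with a large fixed bound on the number of variables [BF12]. Hence (1) fails for these general classes. We know of no earlier result that locates the boundary between the two extremes, or that measures how many letters (1) needs beyond it.

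In this paper we do both for hereditary classes. These include the classes defined by bounding the number of variables or of their occurrences, and the regular and non-cross patterns of Shinohara [Shi82].

One repetition of a variable already destroys (1). Over $\{a,b,c\}$ we have

$$L(z\,abacabaa)\subseteq L(xxy)\cup L(xy\,abacabaa),$$

because each single letter substituted for $z$ creates a square prefix. The same construction works over $s$ letters, with a pattern of length exponential in $s$. For some classes we show that exponential length is unavoidable, so a logarithmic number of letters protects all targets of a given length. For other classes much shorter counterexamples exist.

| Class of patterns | Shortest $p$ violating (1) | Source |
|---|---|---|
| one-variable | none | [ASO94] |
| regular | none | [SMZ98] |
| at most three occurrences of variables | $2^{\Theta(s)}$ | this work |
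| non-cross, at most $m$ occurrences of variables | $2^{\Theta(s)}$ | this work |
| two-variable | $\Theta(s^2)$ | this work |
| one-variable together with $m$-variable regular | $\Theta(s^2)$ | this work |
| non-cross, each variable at most twice | $s^{1+o(1)}$ | this work |
| one-variable together with regular | $\Theta(s)$ | this work |
| at most four occurrences of variables | $\Theta(s)$ | this work |
| three-variable; non-cross; all patterns | $\Theta(s)$ | this work |

*Figure 1: Length of a shortest counterexample over $s$ letters, for fixed $k\ge2$ and $m\ge3$ and large $s$.*

Our main result, Theorem 6.1, says that the four types of growth in Figure 1 (almost linear, quadratic, exponential and infinite) are the only possible ones. It applies to every hereditary class containing a pattern with three distinct variables, and to the two-variable patterns. Theorem 6.2 determines all hereditary classes for which a large finite alphabet suffices. In particular, the two classes of [ASO94] cannot be merged when $m\ge3$.

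Section 3 shows that, over more than $k$ letters, every violation of (1) makes some choice of $k$-mmgs overgeneralize forever. Section 4 obtains lower bounds on the length of counterexamples by counting the letters whose substitution can create a match. Section 5 constructs counterexamples that meet these bounds, and Section 6 combines the two.

## 2 Preliminaries

### 2.1 Pattern languages

Let $\Sigma=\{a_1,\dots,a_s\}$ with $s\ge2$. Its elements are called *letters* or *constants*. A *pattern* is a nonempty string of constants and variables. A substitution replaces variables by patterns, so it is nonerasing. We write $p\preceq q$, and call $p$ an *instance* of $q$, if $p=q\theta$ for a substitution $\theta$. We put $L(q)=\{w\in\Sigma^+\mid w\preceq q\}$. Patterns that differ by a renaming of variables are identified.

For sets of patterns, $L(P)=\bigcup_{p\in P}L(p)$, and $P\sqsubseteq Q$ means that each member of $P$ is an instance of a member of $Q$.

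A variable of a pattern is *single* if it occurs once, and *repeated* otherwise. A pattern is *regular* if all its variables are single, and *$m$-variable* if it has at most $m$ variables. For a string $W$, we write $W[i]$ for its $i$-th symbol and $W(i,j]$ for the factor $W[i+1]\cdots W[j]$. A *square* is a nonempty string $ww$.

**Theorem 2.1** ([Ang80]) *If $|p|=|q|$ and $L(q)\subseteq L(p)$, then $q\preceq p$.*

### 2.2 Inference by minimal generalizations

Fix a class $\mathcal C$ of patterns containing the pattern $x$. Let $\mathcal C^k$ consist of its subsets with at most $k$ members. A *covering* of a finite nonempty set $S\subseteq\Sigma^+$ is a set $P\in\mathcal C^k$ with $S\subseteq L(P)$. A *$k$-mmg* of $S$ is a covering that is minimal with respect to $\sqsubseteq$.

A *positive presentation* of a language is an infinite sequence that lists exactly its members. An *mmg strategy* reads such a sequence. If it has a hypothesis that covers the examples read so far, it keeps that hypothesis. Otherwise it outputs some $k$-mmg of these examples. This is the algorithm INFER of [ASO94] with an arbitrary $k$-mmg subroutine. The strategy *infers* $L$ if, on every positive presentation of $L$, it converges to some $Q$ with $L(Q)=L$.

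**Theorem 2.2** ([Wri89, MSW91]) *There are no infinite sequences $w_0,w_1,\dots$ of strings and $Q_1,Q_2,\dots$ of sets of at most $k$ patterns such that $w_0,\dots,w_{i-1}\in L(Q_i)$ and $w_i\notin L(Q_i)$ for all $i\ge1$.*

Consequently, on any positive presentation of $L$, an mmg strategy converges. Its final hypothesis $Q$ is a $k$-mmg of a finite subset of $L$ and satisfies $L\subseteq L(Q)$.

### 2.3 Hereditary classes

The *shape* of a pattern is obtained by deleting its constants. When we write a shape, different names denote different variables unless stated otherwise. A shape *contains* another if it has a subsequence that is a renaming of the other.

A set $H$ of shapes with $x\in H$ is *hereditary* if it is closed under containment. We denote by $\mathcal P(H)$ the class of patterns with shapes in $H$. This class is closed under substituting constants for variables. The following families, each indexed by $r\ge1$, will govern the classification:

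$$\mathsf A=\{x^r\},\qquad \mathsf R=\{x_1\cdots x_r\},\qquad \mathsf D=\{x_1x_1\cdots x_rx_r\},$$
$$\mathsf E=\{xyy\,z_1\cdots z_r\,x\},\qquad \mathsf E'=\{x\,z_1\cdots z_r\,yyx\}.$$

A shape is *non-cross* if it does not contain $xyx$. It is *tame* if it contains neither $xyxz$ nor $zxyx$. We apply these words to patterns through their shapes.

**Lemma 2.3** *A tame shape with at least three variables is non-cross or has the form $x^\alpha Nx^\beta$, where $\alpha,\beta\ge1$ and $N$ is a non-cross shape without $x$.*

*Proof.* Suppose the shape is not non-cross. Choose two consecutive occurrences of a variable $x$ with another variable $y$ between them. By tameness, all occurrences of every third variable lie between these two occurrences of $x$. Exchanging $y$ with a third variable shows the same for $y$. This gives the form $x^\alpha Nx^\beta$. If $N$ had a subsequence $yzy$, the shape would have the subsequence $xyzy$, which is a renaming of $zxyx$. □

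## 3 Compactness and mmg strategies

**Definition** A pattern $p\in\mathcal C$ is *$k$-compact* if, for all $Q\in\mathcal C^k$, the containment $L(p)\subseteq L(Q)$ implies $\{p\}\sqsubseteq Q$. For $\mathcal C=\mathcal P(H)$ over $s$ letters, $\ell_H(k,s)$ is the least length of a pattern that is not $k$-compact. It is $\infty$ if there is no such pattern.

In the terminology of [ASO94], all patterns are $k$-compact exactly when the generalization system is complete and its unions have compactness with respect to containment. Part (a) below is the argument of that paper applied to one target. Part (b) is a converse.

**Theorem 3.1**

(a) *If every member of a nonempty $P\in\mathcal C^k$ is $k$-compact, then every mmg strategy infers $L(P)$.*

(b) *If $s>k$ and $p\in\mathcal C$ is not $k$-compact, then some mmg strategy converges to a proper superset of $L(p)$ on every positive presentation of $L(p)$.*

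*Proof.* (a) The final hypothesis $Q$ is a $k$-mmg of some $S\subseteq L(P)$, and $L(P)\subseteq L(Q)$. Compactness gives $P\sqsubseteq Q$. Since $P$ covers $S$, minimality gives $Q\sqsubseteq P$. Hence $L(Q)=L(P)$.

(b) Choose $Q_0\in\mathcal C^k$ with $L(p)\subseteq L(Q_0)$ and $\{p\}\not\sqsubseteq Q_0$. Every finite nonempty $S\subseteq L(Q_0)$ has a $k$-mmg $Q\sqsubseteq Q_0$. Indeed, members of a covering that cover no string of $S$ can be dropped, and only finitely many coverings have no such members. Let the strategy choose a $k$-mmg of this kind whenever it can.

On a positive presentation of $L(p)$, it converges to some $Q\sqsubseteq Q_0$ with $L(p)\subseteq L(Q)$. Suppose that $L(Q)=L(p)$. Let $v$ be the number of variables of $p$. Constant patterns are $k$-compact, so $v\ge1$. The language $L(p)$ has $s^v$ strings of length $|p|$.

Let $q\in Q$ cover one of them. Then $|q|\le|p|$, and $L(q)\subseteq L(p)$ gives $|q|=|p|$. By Theorem 2.1 we have $q\preceq p$. As $p\not\preceq q$, the pattern $q$ has fewer than $v$ variables. It therefore covers at most $s^{v-1}$ strings of this length. Thus $s^v\le ks^{v-1}$, a contradiction. □

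The strategy in (b) is computable whenever membership in $\mathcal C$ is decidable. For $s>k$, the theorem shows that every mmg strategy infers all unions of at most $k$ patterns of $\mathcal P(H)$ of length at most $n$ if and only if $n<\ell_H(k,s)$.

## 4 Counting critical letters

### 4.1 Layouts and defects

Throughout this section, $W$ is a pattern of length $n$ and $z$ is one of its variables. The positions of $z$ are called *holes*. For a letter $a$, we put $W_a=W\{z:=a\}$. If $W\not\preceq q$ but $W_a\preceq q$, then $a$ is *critical* for $q$.

A *layout* of $q$ assigns positive lengths to its variables so that the total length of $q$ becomes $n$. It partitions $\{1,\dots,n\}$ into consecutive intervals, called *cells*, one for each symbol of $q$. A layout *fits* a string if the cell of each constant carries that constant and all cells of the same variable carry the same factor. Thus a string of length $n$ is an instance of $q$ exactly when some layout fits it.

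A letter $a$ is *essential* for $q$ if some layout fits $W_a$ but not $W$. Critical letters are essential. Such a layout has a *defect for $a$* of one of two types:

- (I) the cell of a constant $a$ of $q$ is a hole;
- (II) two cells of one variable have, at the same relative position, a hole and an occurrence of $a$ in $W$.

A layout with a defect for $a$ fits no $W_b$ with $b\ne a$. In particular, a one-variable pattern has at most one essential letter, since it has at most one layout.

Let $c_H(n)$ be the largest number of critical letters, taken over all alphabets, all $W,q\in\mathcal P(H)$ with $|W|\le n$, and all $z$. The next two lemmas follow the letter-by-letter approach used for regular patterns in [Muk92, SMZ98].

**Lemma 4.1** *We have $c_H(n)\le n$. If $p\in\mathcal P(H)$ is not $k$-compact, then $s\le k\,c_H(|p|)$.*

*Proof.* A critical letter that does not occur in $W$ has a defect of type (I). It is then a constant of $q$, so no other letter is critical. This proves the first assertion.

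Suppose that $s>k\,c_H(|p|)$ and that $p$ is an instance of none of $q_1,\dots,q_k$. Replace one variable of $p$ by a letter that is critical for no $q_i$. The result lies in $\mathcal P(H)$, has the same length, and is still an instance of no $q_i$. Repeating this step gives a string of $L(p)$ outside every $L(q_i)$. □

**Lemma 4.2** *Let $u$ be a constant string and $h$ a hole. For at most two letters $a$ does $W_a$ have an occurrence of $u$ that covers $h$.*

*Proof.* Suppose there are three such letters. Name them $a,b,c$ so that their occurrences place $u[i]=a$, $u[j]=b$ and $u[l]=c$ on $h$, with $i<j<l$. The occurrence in $W_b$ shows that $W[h+i-j]=a$ and $W[h+l-j]=c$, since $a,c\ne b$. Now the occurrence in $W_c$ gives $u[i+l-j]=a$, while the occurrence in $W_a$ gives $u[i+l-j]=c$. □

### 4.2 Boundedly many occurrences

The next proof groups matches by scale, as in the familiar analysis of the borders of a string (see [GO81]).

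**Lemma 4.3** *Suppose $W$ has at most $r$ holes, and $q$ is tame with at most $M$ occurrences of variables. Then $q$ has $O(\log n)$ essential letters, with a constant depending only on $r$ and $M$.*

*Proof.* We may assume that $q$ has at least two variables. By Lemma 4.2, at most $2r(M+1)$ letters have a defect of type (I).

Consider two occurrences of a variable $v$. Let $d$ be the signed displacement from the cell of one to the cell of the other.

*Claim.* If the length of $v$ differs by $e$ between two layouts, then $d$ differs by at most $Me$.

(Proof of Claim) Suppose $q$ has two variables. The total lengths occupied by the two variables change by opposite amounts, of absolute value at most $Me$. The change in $|d|$ is a part of one amount plus a part of the other, so the claim holds.

Otherwise apply Lemma 2.3. Either only $v$ and constants occur between the two occurrences, or only $v$ and constants occur before the left one and after the right one. In both cases $d$ is an affine function of the length of $v$, with slope at most $M$ in absolute value.

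Partition the possible lengths into $O(M\log n)$ ranges of the form $[L,\,L+(L-1)/(2M)]$. For each remaining essential letter, choose a layout and a defect of type (II). Group these letters according to:

- the hole $h$ of the defect;
- the ordered pair of occurrences involved, the cell of the first containing $h$;
- the range of the length of their variable;
- a side of $h$ on which the first cell has at least $(L-1)/2$ positions.

There are $O(\log n)$ groups. We show that each has at most two members.

Suppose $a,b,c$ lie in one group, with displacements $d_a,d_b,d_c$. Thus $W[h+d_a]=a$, and likewise for $b$ and $c$. Let $d_a$ be the smallest displacement if the chosen side is the right, and the largest otherwise. By the Claim, $h+d_b-d_a$ and $h+d_c-d_a$ lie in the first cell in all three layouts.

The layout for $a$ gives $W_a[h+d_b-d_a]=W_a[h+d_b]=b$, and hence $W[h+d_b-d_a]=b$. The layout for $c$ then gives
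$$W[h+d_b+d_c-d_a]=b.$$
Exchanging $b$ and $c$ shows that the same position carries $c$, a contradiction. □

### 4.3 Two variables

In the next lemma neither the number of holes nor the number of occurrences is bounded.

**Lemma 4.4** *A two-variable pattern $q$ has at most $5\sqrt n+7$ essential letters.*

*Proof.* We may assume that $q$ has $t\ge2$ essential letters and exactly two variables $x,y$, occurring $r_x$ and $r_y$ times. A layout is determined by the total length $\lambda$ of the cells of $x$. When $\lambda$ increases by $\delta$, a cell boundary preceded by $i$ occurrences of $x$ and $j$ occurrences of $y$ moves by $(i/r_x-j/r_y)\delta$. We call $i/r_x-j/r_y\in[-1,1]$ its *velocity*.

An occurrence of a constant is *moving* if its boundaries have nonzero velocity. A variable is *rigid* if the left boundaries of all its cells have the same velocity. The right boundaries then also have a common velocity. We name the variables so that, if exactly one is rigid, it is $y$.

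Choose a layout and a defect for each essential letter. No defect is at a non-moving constant, because such a defect would be present in every layout and $t\ge2$.

*Claim 1.* When a rigid variable becomes longer, each of its new cells includes the corresponding old cell. At most one letter has its defect in this variable.

(Proof of Claim 1) We treat $y$; the case of $x$ is symmetric. The left boundary of its first cell has velocity $i/r_x\ge0$ for some $i$. The right boundary of its last cell has velocity $i'/r_x-1\le0$ for some $i'$. By rigidity these signs hold for every cell of $y$, which proves the first assertion. The displacements between these cells do not change. So a defect in $y$ persists when $y$ becomes longer, which proves the second assertion.

Order the essential letters as $b_1,\dots,b_t$ by increasing $\lambda$. For some $j\ge\lfloor t/2\rfloor$, the layouts $\Lambda$ of $b_j$ and $\Lambda'$ of $b_{j+1}$ differ in $\lambda$ by an integer $\delta$ with $1\le\delta\le2n/t$. Identify $z,b_j,b_{j+1}$ with one new constant, both in $W$ and in the constants of $q$. Then $W$ becomes a string $V$ that both layouts fit.

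Consider the values of $x$ and $y$ in $V$ under $\Lambda$. Let $\Gamma$ be the set of symbols in their first $2\delta$ or last $\delta$ positions. Thus $\sharp\Gamma\le6\delta$.

*Claim 2.* Under $\Lambda$, every symbol of $V$ in the cell of a moving constant or of a non-rigid variable belongs to $\Gamma$.

(Proof of Claim 2) Suppose some occurrence of a constant $e$ moves right from $\Lambda$ to $\Lambda'$. Take the last such occurrence of $e$, and let $i$ be its position under $\Lambda'$. Under $\Lambda$, position $i$ belongs to a later symbol of $q$, whose cell under $\Lambda'$ begins after $i$. If that symbol were a constant, it would be a later occurrence of $e$ moving right. So it is a variable. Its left boundary moves by at most $\delta$, so $i$ is among the first $\delta$ positions of its cell under $\Lambda$. Hence $e\in\Gamma$. Constants that move left are treated symmetrically.

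Next let $X$ be the value under $\Lambda$ of a non-rigid variable. Choose two of its cells whose left boundaries move by $d_1>d_2$, where $|d_1|,|d_2|\le\delta$. Let $2\delta<i\le|X|-\delta$. The $i$-th position of the first cell remains in that cell under $\Lambda'$, at relative position $i-d_1$. The corresponding position of the second cell has relative position $i-d_1+d_2$ under $\Lambda$. Therefore
$$X[i]=X[i-d_1+d_2],\qquad 1\le i-d_1+d_2<i.$$
By induction on $i$, all symbols of $X$ belong to $\Gamma$.

We now count. By Claim 1, all but at most two letters $b$ among $b_1,\dots,b_{j-1}$ have their defect at a moving constant or in a non-rigid variable. In the first case $b\in\Gamma$ by Claim 2.

In the second case, $b$ occurs in $W$ at a position that belongs to a non-rigid variable in the layout of $b$. Under $\Lambda$, this position cannot belong to a non-moving constant. Nor can it belong to a rigid variable: that variable would be $y$, whose cells under $\Lambda$ lie within its cells in the layout of $b$. So again $b\in\Gamma$ by Claim 2.

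Hence $\lfloor t/2\rfloor-3\le6\delta\le12n/t$. This gives $t(t-7)\le24n$ and proves the lemma. □

### 4.4 Arbitrarily many single variables

**Lemma 4.5** *Suppose $W$ has at most $r$ holes, $q$ is tame, and the repeated variables of $q$ have at most $M$ occurrences in total. Then the number of critical letters for $q$ is*

(a) *$O(\sqrt n)$;*

(b) *$O(\log n)$, if the shape of $q$ contains neither $xyyz_1\cdots z_mx$ nor $xz_1\cdots z_myyx$;*

(c) *at most $2r+1$, if $q$ is regular.*

*The constants depend only on $r$, $M$ and, in (b), $m$.*

*Proof.* Assume $W\not\preceq q$. If $q$ is constant, it has at most one critical letter. If it has only repeated variables, Lemma 4.3 applies. Otherwise write
$$q=B_0y_1B_1\cdots y_jB_j,$$
where $y_1,\dots,y_j$ are all the single variables. The *blocks* $B_i$ may be empty, and the only instance of an empty block is the empty string. By Lemma 2.3, each repeated variable is confined to one block, with at most one exception. The exception is a variable $x$ that begins and ends the shape and occurs only in $B_0$ and $B_j$. This is also true when $q$ has only two variables.

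Let $y,y'$ be new variables and put $F=B_0yB_j$. Discard all letters that are essential for $F$, or for some $yB_iy'$ such that $0<i<j$ and $B_i$ contains a variable. There are boundedly many such patterns, and all are tame. By Lemma 4.3 we discard $O(\log n)$ letters. If $q$ is regular, we discard at most one.

Call $(e,f]$ a *window* if it is the cell of $y$ in a layout of $F$ that fits $W$. Given a window, we match the inner blocks greedily in $W$. Put $g_0=e$, and for $0<i<j$ put
$$g_i=\min\{\beta\mid W(\alpha,\beta]\preceq B_i\text{ for some }\alpha\text{ with }g_{i-1}<\alpha\le\beta\},$$
where $\min\emptyset=\infty$.

Let $a$ be a critical letter that has not been discarded. Choose a layout of $q$ fitting $W_a$, and let $B_i$ occupy $(\alpha_i,\beta_i]$ in it. Then $(\beta_0,\alpha_j]$ is a window. Take any window that includes it, and consider its greedy sequence.

If $g_{j-1}\le\beta_{j-1}$, the greedy matches and the window together give $W\preceq q$, which is false. Since $g_0\le\beta_0$, there is thus a first $i$ with $0<i<j$ and $g_i>\beta_i$. Then $g_{i-1}<\alpha_i$, so $W(\alpha_i,\beta_i]\not\preceq B_i$. Hence $a$ is essential for $yB_iy'$. As $a$ was not discarded, $B_i$ is constant. It contains $a$, and its occurrence in $W_a$ covers a hole $h$ with
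$$g_{i-1}<h<g_i. \tag{2}$$
Assign the pair $(h,i)$ to $a$. By Lemma 4.2, each pair is assigned to at most two letters.

*Proof of (b) and (c).* Suppose some window includes all the others, and use it for every letter. Then (2) determines $i$ from $h$, so at most $2r$ letters remain.

If there is a window at all, such a largest window exists in two situations. If $B_0$ and $B_j$ share no variable, we minimize $e$ and maximize $f$ independently. If $x$ is their only variable, we take its shortest value that fits. This proves (c), and it proves (b) in these two situations.

In the remaining situation, $B_0$ and $B_j$ share $x$ and one of them contains another repeated variable. The shape then contains $xyyz_1\cdots z_jx$ or its reversal. Under the hypothesis of (b) we have $j<m$, so at most $2rm$ letters remain.

*Proof of (a).* Fix $h$, and let $(h,i_1),\dots,(h,i_t)$ be the assigned pairs with this hole, where $i_1<\dots<i_t$. Choose a letter $b_\mu$ to which $(h,i_\mu)$ is assigned, and let $g^\mu$ be the greedy sequence used for it. For $\mu<\nu$, (2) gives
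$$g^\nu_{i_\mu}<h<g^\mu_{i_\mu}.$$
A term of a greedy sequence determines all later terms. Therefore $g^\mu_i\ne g^\nu_i$ for every $i\le i_\mu$.

For each $\kappa$, the numbers $g^\mu_{i_\kappa}$ with $\mu>\kappa$ are thus finite and distinct. So $B_{i_\kappa}$, and with it the letter $b_\kappa$, occurs at least $t-\kappa$ times in $W$. The letters $b_\kappa$ are distinct, so $t(t-1)/2\le n$. Summing over the holes proves (a). □

## 5 Short counterexamples

Each construction gives a pattern $p$ with a variable $z$, and patterns $q_1,q_2$ such that:

- $p\{z:=a\}\preceq q_1$ for every letter $a$;
- $p\{z:=w\}\preceq q_2$ for every constant string $w$ with $|w|\ge2$;
- $p\not\preceq q_1$ and $p\not\preceq q_2$.

Then $p$ is not $k$-compact for any $k\ge2$. Each occurrence of the symbol $\circ$ stands for a new single variable. Both $p\{z:=\circ\circ\}$ and $\circ^{|p|+1}$ satisfy the conditions on $q_2$, since they are longer than $p$. We specify $q_2$ only when neither need belong to $\mathcal P(H)$. Throughout, $H$ is hereditary, $k,s\ge2$, and $c,d$ are two distinct letters of $\Sigma$.

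The first construction uses the Zimin words [Zim84].

**Lemma 5.1** *If $H$ contains $xxy$, $xyx$ or $yxx$, then $\ell_H(k,s)<2^{s+1}$.*

*Proof.* Let $u_0$ be empty and $u_i=u_{i-1}a_iu_{i-1}$. Put $p=zu_su_s$, which has length $2^{s+1}-1$. The string $p\{z:=a_i\}$ has the proper prefix $(a_iu_{i-1})^2$ and the suffix $a_iu_{i-1}$. It is therefore an instance of both $xxy$ and $xyx$. The pattern $p$ is an instance of neither, because its first symbol occurs once. For $yxx$, reverse $p$. □

**Lemma 5.2** *We have $\ell_H(k,s)=O(s^2)$ in each of the following cases:*

(a) *$\mathsf A\subseteq H$, and $H$ contains $xyz$ or all two-variable shapes;*

(b) *$\mathsf E\subseteq H$ or $\mathsf E'\subseteq H$.*

*Proof.* (a) Let $u=a_1\cdots a_s$, and let $u^{(i)}$ be $u$ with $a_i$ replaced by $z$. Put
$$p=z\,a_1a_1\,u^{(1)}\cdots u^{(s)}z,\qquad q_1=\circ\,u\,\circ.$$
Each $p\{z:=a_i\}$ is an instance of $q_1$. In $p$, the letter $a_1$ occurs only at positions 2 and 3 and at the beginnings of $u^{(2)},\dots,u^{(s)}$. Hence $u$ is not a factor of $p$, and the factor $a_1a_1$ begins only at position 2. If $xyz\in H$, we can therefore take $q_2=\circ\circ a_1a_1\circ$. If $H$ contains all two-variable shapes, take $q_2=p\{z:=xy\}$.

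(b) By symmetry assume $\mathsf E\subseteq H$. Then also $\mathsf R\subseteq H$. For $1\le i\le s$, define two strings of length $2s$:

- $U_i$ is $a_1\circ a_2\circ\cdots a_{i-1}\circ$, padded on the right with symbols $\circ$;
- $V_i$ is $\circ\,a_{i+1}\circ a_{i+2}\cdots\circ a_s$, padded on the left with symbols $\circ$.

In particular, $U_1$ and $V_s$ have no constants. Put
$$Y=\circ\,U_s\cdots U_1\,z\,V_s\cdots V_1\,\circ,\qquad T=2s(s+1)+1,\qquad K=|Y|-T=2s(s-1)+2,$$
$$p=c^Kd\,c^K\,Y\,c^K,\qquad q_1=xy\,d\,y\,\circ^K a_1\circ a_2\circ\cdots\circ a_s\circ^K x.$$
The pattern $p$ is regular and has length $O(s^2)$. The shape of $q_1$ lies in $\mathsf E$.

Suppose we take $y=c^e$ and $x=c^{K-e}$, where $1\le e<K$. The match can then be completed exactly when $a_1,\dots,a_s$ occur in this order, at nonadjacent positions, in $Y(e,e+T]$. For $e=1+2s(s-i)$ this factor is $U_i\cdots U_1zV_s\cdots V_i$. After the substitution $z:=a_i$ it has the required occurrences. Hence $p\{z:=a_i\}\preceq q_1$.

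Suppose that $p\preceq q_1$. Since $p$ is regular, the repeated variables $x,y$ receive constant strings. So the image of $xydy$ is a prefix of $c^Kdc^K$, and $x,y$ have values of the form just considered. Thus $a_1\cdots a_s$ is a subsequence of a factor of $Y$ of length $T$.

Its first letter must begin some $U_i$, and its last letter must end some $V_j$. The only letters in $U_i\cdots U_1zV_s\cdots V_j$ are $a_1,\dots,a_{i-1}$ and $a_{j+1},\dots,a_s$. Hence $j<i$. This factor then has length at least $2s(s+2)+1>T$, a contradiction. □

**Lemma 5.3** *We have $\ell_H(k,s)=O(s)$ in each of the following cases:*

(a) *$H$ contains $xyxz$ or $zxyx$;*

(b) *$\mathsf A\cup\{yxxz\}\subseteq H$;*

(c) *$\mathsf A\cup\mathsf R\subseteq H$.*

*Proof.* (a) By symmetry assume $xyxz\in H$. Take $p=z\,a_1\,(a_1\cdots a_s)\,a_1$ and $q_1=x\circ x\,\circ$. Any letter substituted for $z$ reappears within the parentheses, but $z$ itself does not reappear.

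(b) Take $p=za_1za_2\cdots za_sz$, $q_1=\circ\,xx\,\circ$ and $q_2=\circ\circ a_1\circ$. The string $p\{z:=a_i\}$ has length at least 5 and contains $a_i^3$. It therefore contains a square that touches neither end. The pattern $p$ contains no square, and its only $a_1$ is at position 2.

(c) Let $T_i=za_{i+1}a_i$ and $V=T_1\cdots T_{s-1}z$. The string $a_1\cdots a_s$ is not a subsequence of $V$. Indeed, each $a_i$ with $i<s$ must in turn be taken from the end of $T_i$, and no $a_s$ follows $T_{s-1}$.

It is, however, a subsequence of $V\{z:=a_i\}$. Take $a_j$ from $T_j$ for $j<i$, then the $i$-th occurrence of $z$, and then $a_{j+1}$ from $T_j$ for $j\ge i$. Let $p$ be obtained from $V$ by inserting $z$ before every symbol and at the end, and take $q_1=\circ\,a_1\circ\cdots\circ a_s\,\circ$. □

For the family $\mathsf D$ we let a short product of squares play the role of a gap.

**Lemma 5.4** *If $\mathsf D\subseteq H$, then $\ell_H(k,s)\le s\cdot2^{O(\sqrt{\log s})}$.*

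*Proof.* Put
$$h=\max\{2,\lceil\sqrt{\log_2s}\,\rceil\},\quad b=2^h,\quad T=4b^2h+3,\quad C=c^{2T},\quad t_i=a_idda_i.$$
Since $b^h\ge s$, there is an ordered tree with $s$ leaves, all at depth $h$, in which each node has at most $b$ children. Give the $i$-th leaf the word
$$C\,t_i\,dd\,C=C\,(a_idd)^2\,C.$$
Give an inner node the word $w_1w_1\cdots w_mw_m$, where $w_1,\dots,w_m$ are the words of its children. Every node word is a product of at most $b$ squares. Let $U$ be $C$ followed by the word of the root. Then
$$|U|=2T+2^hs(4T+6)=s\cdot2^{O(\sqrt{\log s})}.$$

Mark one occurrence of each $t_i$ in $U$ by descending to the $i$-th leaf and always entering the first of the two copies. The marked occurrences appear in the order $t_1,\dots,t_s$. Call a factor of $U$ a *gap* if it is all of $U$, the part before or after one marked occurrence, or the part between two consecutive marked occurrences.

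Follow the paths from the ends of a gap up the tree. Each path contributes at most $2b$ node words at each level. So the gap is a concatenation of at most $4bh$ node words and at most three further pieces. Each further piece is $C$ or $dd$, and at least one is $C$. The gap is thus a product of at most $T$ squares, one of which is $C$. Since $C$ can be split into any number of squares from 1 to $T$, every gap is an instance of $G=x_1x_1\cdots x_Tx_T$.

Let $G_0,\dots,G_s$ be copies of $G$ with disjoint variables, and put
$$p=U\,zddz\,U,\qquad q_1=G_0t_1G_1\cdots t_sG_s.$$
The string $U$ is an instance of both $G_0t_1\cdots t_{i-1}G_{i-1}$ and $G_it_{i+1}\cdots t_sG_s$. Hence $p\{z:=a_i\}=Ut_iU\preceq q_1$.

If $p\preceq q_1$, the two occurrences of $z$ would occupy corresponding positions in the halves of a square. That square would have length 6 and contain $zddz$. Since $U$ begins and ends with $c$, it would contain $czdd$ or $ddzc$. In either case $c$ and $d$ occur at distance 3 in the square, which is impossible. □

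## 6 Applications to hereditary classes

**Theorem 6.1** *Fix $k\ge2$ and a hereditary set $H$ that contains $xyz$ or all two-variable shapes. As $s\to\infty$, the first applicable case below gives $\ell_H(k,s)$.*

1. *If $H$ contains $xyxz$ or $zxyx$, or includes $\mathsf A\cup\{yxxz\}$, $\mathsf A\cup\mathsf R$ or $\mathsf D$, then $\ell_H(k,s)=s^{1+o(1)}$. If one of these conditions other than $\mathsf D\subseteq H$ holds, then $\ell_H(k,s)=\Theta(s)$.*
2. *If $H$ includes $\mathsf A$, $\mathsf E$ or $\mathsf E'$, then $\ell_H(k,s)=\Theta(s^2)$.*
3. *If $H$ contains $xxy$, $xyx$ or $yxx$, then $\ell_H(k,s)=2^{\Theta(s)}$.*
4. *Otherwise $\ell_H(k,s)=\infty$ for all sufficiently large $s$.*

*The implied constants may depend on $H$ and $k$.*

*Proof.* The upper bounds are Lemmas 5.1–5.4. Lemma 4.1 gives $\ell_H(k,s)\ge s/k$, which completes case 1. By the same lemma, it remains to show that $c_H(n)$ is $O(\sqrt n)$, $O(\log n)$ and $O(1)$ in cases 2, 3 and 4, respectively. In these cases all shapes in $H$ are tame and $\mathsf D\not\subseteq H$.

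*Suppose $\mathsf A\subseteq H$.* We are in case 2. Since $\mathsf R\not\subseteq H$, the number of variables in a pattern of $\mathcal P(H)$ is bounded. Lemma 4.4 handles two-variable patterns, so let $q$ have at least three variables.

By Lemma 2.3 and $yxxz\notin H$, the shape of $q$ is $x^\alpha y_1\cdots y_jx'^\beta$. Here $j\ge1$, the $y_i$ are single, and possibly $x'=x$. Write $q=B_0y_1B_1\cdots y_jB_j$. A critical letter for $q$ has a defect, and so it is essential for one of the following patterns:

- $\circ B_i\circ$ with $0<i<j$;
- $B_0\circ B_j$, if $x'=x$;
- $B_0\circ$ or $\circ B_j$, if $x'\ne x$.

These are boundedly many two-variable patterns. Lemma 4.4 gives $c_H(n)=O(\sqrt n)$.

*Suppose $\mathsf A\not\subseteq H$.* Then each variable occurs at most $r$ times, for some $r$ depending only on $H$. By Lemma 2.3 and $\mathsf D\not\subseteq H$, the number of repeated variables is also bounded. So Lemma 4.5 applies. Its part (a) settles case 2, and its part (b) settles case 3. In case 4 every shape is regular or one-variable. Part (c) and the bound of one essential letter for one-variable patterns then give $c_H(n)\le2r+1$. □

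All rows of Figure 1 marked "this work" follow by inspecting the shapes. The proof also shows that, in cases 1 to 4 respectively, alphabets of size $kn+1$, $O(k\sqrt n)$, $O(k\log n)$ and $O(k)$ suffice for every mmg strategy to infer all unions of at most $k$ patterns of length at most $n$. Here the constants depend only on $H$.

The next theorem covers all hereditary sets.

**Theorem 6.2** *Let $k\ge2$ and let $H$ be hereditary. If every shape in $H$ is regular or one-variable, and $\mathsf A\cup\{xyz\}\not\subseteq H$, then $\ell_H(k,s)=\infty$ for all sufficiently large $s$. Otherwise $\ell_H(k,s)<\infty$ for every $s\ge2$, and for every $s>k$ some mmg strategy fails on the language of a single pattern of $\mathcal P(H)$.*

*Proof.* A shape that is neither regular nor one-variable contains $xxy$, $xyx$ or $yxx$. So the second assertion follows from Lemmas 5.1 and 5.2(a) and Theorem 3.1(b).

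For the first assertion, if $\mathsf A\not\subseteq H$ then $c_H(n)$ is bounded, as in the previous proof. We may therefore assume that every shape in $H$ is one-variable or equals $xy$. Let $s>4k$, and let $p$ be an instance of none of $q_1,\dots,q_k$. We look for a string of $L(p)$ outside their languages.

If $p$ is regular, each $q_i$ has at most three critical letters at each step of the proof of Lemma 4.1. That proof then yields the string.

Otherwise $p$ has one variable $z$, which is repeated. Take a prime $N$ larger than every $|q_i|$. It suffices to show that, for each $q=q_i$, at most four letters $a$ satisfy $p\{z:=a^N\}\preceq q$.

First let $q$ be one-variable, and put $W=p\{z:=z^N\}$. We claim that $W\not\preceq q$, so that at most one letter qualifies. Suppose $W=q\{x:=X\}$. Every maximal run of $z$ in $W$ has length divisible by $N$. The same holds in $X$:

- If $X=z^j$, a maximal run $x^e$ in $q$ gives $N\mid je$. As $e<N$, we get $N\mid j$.
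- If $X$ contains a constant, its inner runs are maximal runs of $W$. So are its initial run at the first occurrence of $x$ and its final run at the last occurrence.

Dividing the lengths of all these runs by $N$ gives $p\preceq q$, a contradiction.

Now let $q=uxvyw$, where $u,v,w$ are possibly empty constant strings. Exclude the last letter of $u$, the first and last letters of $v$, and the first letter of $w$. Suppose $p\{z:=a^N\}\preceq q$ for a letter $a$ that is not excluded. The strings $u,v,w$ are shorter than $N$, so none of them can overlap a substituted copy of $a^N$. If $v$ is nonempty, this gives $p\preceq q$. If $v$ is empty, it gives $p=uXw$, where $X$ contains at least two occurrences of $z$, and again $p\preceq q$. Both conclusions are contradictions. □

## 7 Discussions

We have determined how far the compactness condition of [ASO94] extends within hereditary classes. For $k\ge2$ and a fixed finite alphabet, it does not extend beyond regular and one-variable patterns. If the alphabet may grow with the length of the target, it holds for further classes with logarithmic or square-root growth, and for fixed $k$ these rates are optimal for the classes of Theorem 6.1.

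Our negative results concern the use of an arbitrary $k$-mmg as a hypothesis. Bounded unions of pattern languages remain inferable by other means [Wri89], and a particular rule for choosing among $k$-mmgs may succeed where an arbitrary choice fails. Ng and Shinohara [NS05] study a different criterion for choosing hypotheses, based on counting short strings.

Three quantitative questions remain open.

1. Theorem 6.1 does not cover proper subclasses of the two-variable patterns. Its proof applies unchanged if $\mathsf A\not\subseteq H$, and Theorem 6.2 settles the classes with none of $xxy$, $xyx$ and $yxx$. For the remaining ones, Lemmas 4.4 and 5.1 only place $\ell_H(k,s)$ between $\Omega(s^2)$ and $2^{s+1}$.
2. We do not know whether the factor $2^{O(\sqrt{\log s})}$ in Lemma 5.4 can be replaced by a constant.
3. Our counterexamples use unions of two patterns, so they do not determine the dependence of $\ell_H(k,s)$ on a growing $k$.
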